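# A RESOLUTION THRESHOLD FOR ESTIMATING DISCRETE LOG-CONCAVE DISTRIBUTIONS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the extendible log-concave distributions on $\mathbb Z^d$ of Jankowski and Tian when $d$ is large. Suppose that the standard deviation in every direction is known to lie between $\sigma$ and $6\sigma$, and that the Wasserstein error is to be a small fixed fraction of $\sigma\sqrt d$. If $1\le\sigma\le\sqrt d/6$, every estimator needs exponentially many observations in the worst case. If $\sigma$ exceeds $\sqrt d$ by a suitable polylogarithmic factor, polynomially many observations suffice, although not for maximum likelihood. The main step is a converse to the fact that rounding a log-concave vector gives a member of the class. Among members with standard deviation at least $\sigma$ in every direction, where $\sigma$ is at most a small multiple of $d$, the largest standardized Wasserstein distance to the continuous log-concave class has order $\min(\sqrt d,d/\sigma)$, up to logarithms. Approximation in total variation by a rounded log-concave vector has a second threshold, at $\sigma$ of order $d$, again up to logarithms.

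*Key words and phrases:* Binned data, curse of dimensionality, geometry of numbers, log-concave, sample complexity, Wasserstein distance.

## 1. Introduction

### 1.1. The question

Jankowski and Tian (2018) call a probability mass function (PMF) on $\mathbb Z^d$ extendible log-concave (eLC) if it is the restriction of a closed log-concave function on $\mathbb R^d$. They compute its maximum likelihood estimator (MLE) and prove consistency. They give two main arguments for the class. It is tied to log-concave densities through binning, and it appears flexible enough to be realistic while small enough to be estimated well.

Neither argument can hold without qualification in high dimensions, because every distribution on $\{0,1\}^d$ is eLC. The constraint has force only when the distribution is spread over enough of the lattice. How much spread is enough? When is an eLC distribution close to a continuous log-concave one, and when can it be estimated from a sample that is not exponentially large in $d$?

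### 1.2. Earlier work and the present results

Balabdaoui et al. (2013) treat the discrete log-concave MLE for $d=1$. For densities on $\mathbb R^d$, the MLE is due to Cule, Samworth and Stewart (2010), and rates for fixed $d$ to Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019). The last paper also shows that estimating the density itself takes exponentially many observations. We therefore measure error in Wasserstein distance.

On the lattice, Fradelizi, Gavalakis and Rapaport (2024) compare sums and integrals of log-concave functions. Their constants depend on $d$, and they assume that the continuous extension is close to isotropic. Kannan and Vempala (1997) sample lattice points from polytopes that contain a large ball. Hypotheses of this kind concern the extension, which can be very unlike the PMF. Pafis (2026), answering a question of Brazitikos and Pafis (2026), shows that the extension is always integrable, but also that its integral can be arbitrarily large when $d\ge2$.

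Our only hypothesis beyond eLC is on the covariance matrix of the PMF itself. In Section 2 we determine, up to logarithms, how far an eLC distribution can be from the continuous log-concave class. In Section 3 we show that the sample size needed for estimation falls from exponential to polynomial as the standard deviation passes $\sqrt d$, again up to logarithms. The estimator is an exhaustive search, and we make no claim about computation. Proofs are in the appendices.

## 2. Discrete Log-Concavity in Growing Dimension

Throughout, $d\ge2$, and $c,C,d_0$ denote positive absolute constants whose values may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

**Definition 1.** *A PMF on $\mathbb Z^d$ is **eLC** if it is the restriction of an upper semicontinuous log-concave function on $\mathbb R^d$. The class $\mathcal P(d,\sigma)$ consists of the eLC PMFs with finite covariance matrix $\Sigma\succeq\sigma^2I$. The subclass $\mathcal P(d,\sigma,\tau)$ also requires $\Sigma\preceq\tau^2I$.*

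By Murota and Shioura (2001, Lemma 2.3), this notion of eLC is that of Jankowski and Tian (2018). We think of $\sigma$ as the resolution of the lattice, the number of lattice steps per standard deviation.

A PMF is *binned log-concave* if it has the form $q(z)=\int_{z+[-1/2,1/2)^d}f$ for a log-concave density $f$. We write $d_{TV}$ for total variation distance, and put
$$W_\Sigma(\mu,\nu)=\inf\mathbb E|\Sigma^{-1/2}(X-Y)|,\qquad W=W_I,$$
where the infimum is over couplings of $X\sim\mu$ and $Y\sim\nu$. Two distributions with the same mean and with covariance $\Sigma$ always satisfy $W_\Sigma\le2\sqrt d$, so only distances well below $\sqrt d$ are informative.

### 2.1. Two constants from convex geometry

A *quotient map of rank $i$* is an integer matrix that maps $\mathbb Z^k$ onto $\mathbb Z^i$. Let $\kappa_d\ge1$ be the least number with the following property. If $k\le d$ and a symmetric convex body $Q\subset\mathbb R^k$ satisfies $\operatorname{vol}_i(UQ)\ge1$ for all quotient maps $U$ of all ranks $i\ge1$, then $\mathbb Z^k+\kappa_dQ=\mathbb R^k$.

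Let $\psi_d^2$ be the supremum of the Poincaré constants of isotropic log-concave distributions on $\mathbb R^d$. Then $\psi_d\ge1$. Put $L_d=\kappa_d\psi_d$.

Reis and Rothvoss (2023, Theorem 3) prove that $\kappa_d\le C\log^3d$, and Klartag (2023) that $\psi_d\le C\sqrt{\log d}$. Hence
$$L_d\le C\log^{7/2}d .$$
The preprints of Wang and Xue (2026) and Bizeul, Klartag and Lehec (2026) give $\kappa_d\le C\log d$ and $\psi_d\le C$, respectively, and so $L_d\le C\log d$. Our proofs do not depend on these two improvements.

### 2.2. Distance to the continuous log-concave class

**Theorem 1.** *Let $p\in\mathcal P(d,\sigma)$ have covariance $\Sigma$, and put $s=\kappa_dd/\sigma$.*

1. *There is a distribution $\mu$ with a log-concave density and covariance at most $C\Sigma$ such that*
$$W_\Sigma(p,\mu)\le C\psi_d\,(s+\sqrt s).$$
2. *There is a binned log-concave PMF $q$ with $d_{TV}(p,q)\le Cs$.*

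**Theorem 2.** *Let $d\ge d_0$ and $0<\sigma\le cd$. There is a $p\in\mathcal P(d,\sigma)$, with covariance $\Sigma$, such that*
$$W_\Sigma(p,\mu)\ge c\min\left(\sqrt d,\frac d\sigma\right)\qquad\text{and}\qquad d_{TV}(p,q)\ge\frac1{10}$$
*for every log-concave distribution $\mu$ on $\mathbb R^d$ and every binned log-concave PMF $q$.*

In the range of Theorem 2, the largest distance $W_\Sigma$ from a member of $\mathcal P(d,\sigma)$ to the log-concave class therefore lies between
$$c\min(\sqrt d,\ d/\sigma)\qquad\text{and}\qquad C\min(\sqrt d,\ L_dd/\sigma).$$
Ignoring logarithms, there are three regimes. Below $\sigma=\sqrt d$, an eLC distribution can be as far from log-concave as any distribution can. Between $\sqrt d$ and $d$, it is nearly log-concave in the sense of average error per coordinate, but it need not be nearly a binned density. Above $d$, the eLC and binned classes agree up to a small total variation error.

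**Remark 1** (Marginals and sums). The eLC class is closed under neither marginalization nor convolution. Theorem 1 restores both properties approximately. Coordinate marginals of binned log-concave PMFs are binned log-concave, so every coordinate marginal of $p\in\mathcal P(d,\sigma)$ is within $C\kappa_dd/\sigma$ of one in total variation. If $X,X'$ are independent with laws in $\mathcal P(d,\sigma)$, then $(X,X+X')$ has law in $\mathcal P(2d,\sigma/2)$. The same conclusion therefore holds for $X+X'$, with $\kappa_{2d}$ in place of $\kappa_d$.

**Remark 2** (Method). A convex body with a small covering radius has comparable volume and lattice point count; see, for example, Freyer and Lucas (2022). Two difficulties arise here. First, the lattice may be fine in some directions and coarse in others. We replace summation by integration in at least half of the remaining dimensions at a time, and use log-concavity of marginals to continue. Second, the PMF could live far in the tail of its extension, where its covariance says little about the bulk. We introduce a parameter $S$ that measures this displacement, and show that every valid value of $S$ can be halved until it reaches $\sqrt d$.

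## 3. Estimation

For $0<\varepsilon<1$, let $n^*(d,\sigma,\tau,\varepsilon)$ be the least $n$ for which some estimator $\widehat p$, based on $n$ independent observations from $p$, satisfies
$$\mathbb P\left\{W(\widehat p,p)\le\varepsilon\tau\sqrt d\right\}\ge\frac34\qquad\text{for all }p\in\mathcal P(d,\sigma,\tau).$$
The estimator may be any distribution on $\mathbb R^d$, and may depend on $\sigma$, $\tau$ and $\varepsilon$.

### 3.1. The threshold

**Theorem 3.**

1. *If $\tau\ge\sigma\ge C\varepsilon^{-2}L_d\sqrt d$, then*
$$n^*(d,\sigma,\tau,\varepsilon)\le d^{\,C/\varepsilon^5},$$
*and the estimator can be taken to be eLC.*
2. *If $d\ge d_0$ and $1\le\sigma\le\sqrt d/6$, then*
$$n^*(d,\sigma,6\sigma,1/100)\ge e^{d/30}.$$

In particular, fix $\varepsilon\le1/100$ and take $\sigma=d^\gamma$ and $\tau=6\sigma$. The required sample size is at least exponential in $d$ for $0\le\gamma<1/2$, and polynomial for $\gamma>1/2$. We do not know whether the factor $L_d$ can be removed, and we have not optimized the dependence on $\varepsilon$.

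### 3.2. The maximum likelihood estimator

The eLC MLE is supported on the convex hull of the data (Jankowski and Tian (2018, Lemma 2)). This prevents it from attaining the polynomial bound at any resolution.

**Proposition 1.** *Let $\sigma\ge1$ and $k=\lceil2\sigma\rceil$, and let $p\in\mathcal P(d,\sigma,6\sigma)$ be uniform on $\{-k,\dots,k\}^d$. If $n\le e^{d/32}$, every distribution $\widehat p$ supported on the convex hull of $n$ observations from $p$ satisfies $W(\widehat p,p)\ge\sigma\sqrt d/2$.*

## Appendix A. Tools

We write $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. By Markov's inequality,
$$\xi\ge0,\quad\mathbb Ee^{\xi}\le e^r\quad\Longrightarrow\quad\|\xi\|_2\le r+\sqrt2.\tag{A.1}$$
We use the Prékopa–Leindler inequality and the following facts about a log-concave vector $Y$ in $\mathbb R^k$. Isotropic means centred with identity covariance.

**(F1)** (Borell (1974).) There is an absolute $c_1>0$ such that $\mathbb EN(Y)\ge2c_1\|N(Y)\|_2$ for every seminorm $N$. If $\mathbb P\{N(Y)\le r\}\ge3/4$, then $\|N(Y)\|_2\le Cr$. Here $Y$ need not be centred.

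**(F2)** (Paouris (2006).) There is an absolute $\theta_0\in(0,1]$ such that $\mathbb Ee^{\theta_0|Y|}\le e^{\sqrt k}$ for isotropic $Y$.

**(F3)** (The slicing theorem; Klartag and Lehec (2025).) If $Y$ has nonsingular covariance $\Gamma$, its density is at most $C^k(\det\Gamma)^{-1/2}$.

**(F4)** (A consequence of the Poincaré inequality; Aida and Stroock (1994).) If $Y$ is isotropic, $\phi$ is 1-Lipschitz and $0\le\theta\le1/\psi_k$, then $\log\mathbb Ee^{\theta\phi(Y)}\le\theta\,\mathbb E\phi(Y)+\theta^2\psi_k^2$.

**(F5)** (Lovász and Vempala (2007, Theorem 5.14).) An isotropic log-concave density satisfies $f(y)\ge e^{-Ck}\sup f$ for $|y|\le c$.

Every quotient map $\pi$ becomes a coordinate projection after a unimodular change of variables. For $F\ge0$, let $\pi_*F(y)$ be the integral of $F$ over the fibre $\pi^{-1}(y)$, with Lebesgue measure normalized so that the integer points of $\ker\pi$ have covolume one. Then $(T\pi)_*=T_*\pi_*$. We allow rank zero, in which case $\pi_*F=\int F$ and $\operatorname{vol}_0=1$.

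## Appendix B. Lattice Sums and Integrals

The first lemma finds a sublattice, of more than half the full rank, that is fine relative to a given body. Decompositions of this type are used by Reis and Rothvoss (2023) and Letwin, Reis and Rothvoss (2026, Lemma 4.1).

**Lemma B.1.** *Let $K\subset\mathbb R^j$ be a convex body, where $1\le j\le d$. Suppose that $\operatorname{vol}_i(U(K-K))\ge v^i$ for every quotient map $U$ of rank $i\ge j/2$. Then there are a quotient map $T$ of rank $j'<j/2$, a point $b$, and a Borel fundamental domain $D$ for $\mathbb Z^j\cap\ker T$ in $\ker T$, such that*
$$b+\alpha D\subset K\qquad\text{whenever }|\alpha|\le v/(3000\kappa_d).$$

*Proof.* The function $x\mapsto\operatorname{vol}(K\cap(x-K))$ is supported on $2K$ and has integral $\operatorname{vol}(K)^2$. Hence, for some $b$, the symmetric body $Q=(K-b)\cap(b-K)$ has volume at least $2^{-j}\operatorname{vol}K$.

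By a maximal packing argument, $K$ is covered by at most $\operatorname{vol}(K+Q/2)/\operatorname{vol}(Q/2)\le6^j$ translates of $Q$. Thus $K-K$ is covered by $36^j$ translates of $2Q$. For $U$ of rank $i\ge j/2$, this gives $v^i\le2592^i\operatorname{vol}_i(UQ)$. So $Q'=(3000/v)Q$ satisfies $\operatorname{vol}_i(UQ')>1$ for all such $U$.

Choose $T$ of maximal rank $j'$ subject to $\operatorname{vol}_{j'}(TQ')\le1$. Rank zero is admissible, and $j'<j/2$. Change coordinates so that $T$ projects onto the first $j'$ coordinates, and put $Q''=Q'\cap\ker T$.

Let $U$ be a quotient map of rank $i\ge1$ on the remaining coordinates. Then $T\oplus U$ is a quotient map of rank $j'+i$. The central section of a symmetric convex body is the largest among parallel sections, so maximality gives
$$1<\operatorname{vol}_{j'+i}((T\oplus U)Q')\le\operatorname{vol}_{j'}(TQ')\operatorname{vol}_i(UQ'')\le\operatorname{vol}_i(UQ'').$$
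The lattice translates of $\kappa_dQ''$ therefore cover $\ker T$, and $\kappa_dQ''$ contains a Borel fundamental domain $D$. For the stated $\alpha$, we have $\alpha D\subset Q\subset K-b$. $\square$

In the rest of this appendix, $Y$ is centred and has an upper semicontinuous, compactly supported log-concave density $f$ on $\mathbb R^d$. For $S\ge\sqrt d$, let
$$\mathcal N(S)=\{\text{seminorms }N\text{ on }\mathbb R^d:\ \mathbb Ee^{N(Y)}\le e^S\}.$$
We call a random vector $X$ **$S$-dominated** if $\|N(X)\|_2\le8S$ for every $N\in\mathcal N(S)$. By (A.1), $Y$ itself is $S$-dominated.

**Lemma B.2.** *Suppose that some $X$ with $\operatorname{Cov}X\succeq\sigma^2I$ is $S$-dominated. Let $N\in\mathcal N(S)$, let $\pi$ be a quotient map of $\mathbb Z^d$ of rank $j\ge1$, and put*
$$G=\pi_*(fe^{-N}),\qquad t=j+S,\qquad K=\{G\ge e^{-t}\max G\}.$$
*Then every quotient map $U$ of $\mathbb Z^j$ of rank $i\ge j/2$ satisfies*
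$$\operatorname{vol}_i(U(K-K))^{1/i}\ge\frac{c\,\sigma t}{S\sqrt j}.$$

*Proof.* The function $G$ is log-concave, compactly supported and, by Fatou's lemma, upper semicontinuous. So $K$ is a convex body. Let $k_0$ maximize $G$, and let $\|\cdot\|$ be the norm with unit ball $K-K$.

If $G(y)=e^{-r}\max G$ with $r\ge t$, then $k_0+(t/r)(y-k_0)\in K$, so $t\|y-k_0\|\le r$. If $r\le t$, then $\|y-k_0\|\le1$. Thus $e^{t\|y-k_0\|}G(y)\le e^t\max G$ for all $y$. Also $\sqrt{G(y)\max G}\le G((y+k_0)/2)$ and $\int G\le1$. Therefore
$$\mathbb E\,e^{t\|\pi Y-k_0\|/2-N(Y)}=\int e^{t\|y-k_0\|/2}G(y)\,dy\le e^{t/2}2^j.$$
By Cauchy–Schwarz, $\mathbb Ee^{t\|\pi Y-k_0\|/4}\le(e^{t/2}2^je^S)^{1/2}\le e^t$. As $Y$ is centred, Jensen's inequality gives $\|k_0\|\le4$, and so $\mathbb Ee^{t\|\pi Y\|/4}\le e^{2t}$. By Jensen's inequality again, $\mathbb E\|\pi Y\|\le8$, and the seminorm $x\mapsto S\|\pi x\|/8$ lies in $\mathcal N(S)$. Domination now gives $\mathbb E\|\pi X\|^2\le64^2$.

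Put $B=U(K-K)$ and $\xi=U\pi X$. The norm with unit ball $B$ satisfies $\|\xi\|_B\le\|\pi X\|$. As $U\pi$ is an integer matrix of rank $i$, we have $\det\operatorname{Cov}\xi\ge\sigma^{2i}$. We bound the volume of $B$ in two ways.

First, let $\xi_1,\dots,\xi_i$ be independent copies of $\xi$. When they are linearly independent, $B$ contains the simplex with vertices $0$ and $\xi_l/\|\xi_l\|_B$. Hence
$$i!\,\sigma^{2i}\le i!\det\mathbb E\xi\xi^T=\mathbb E\det(\xi_1,\dots,\xi_i)^2\le(i!\operatorname{vol}B)^2\,64^{2i}.$$
This gives $(\operatorname{vol}B)^{1/i}\ge\sigma/(64\sqrt j)$.

Second, let $\Gamma=\operatorname{Cov}(U\pi Y)$. By (F2), the seminorm $\theta_0|\Gamma^{-1/2}U\pi x|$ lies in $\mathcal N(S)$, so $\operatorname{tr}(\Gamma^{-1}\operatorname{Cov}\xi)\le CS^2$. The arithmetic–geometric mean inequality gives $(\det\Gamma)^{1/(2i)}\ge c\sigma\sqrt j/S$. Since $\mathbb P(U\pi Y\in16B)\ge1/2$, (F3) yields $(\operatorname{vol}B)^{1/i}\ge c\sigma\sqrt j/S$.

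Averaging the two bounds proves the lemma, because $1/\sqrt j+\sqrt j/S=t/(S\sqrt j)$. $\square$

For $\lambda>0$, write $g_\lambda(x)=\lambda g(x/\lambda)$. Call $g$ *$N$-Lipschitz* if $g(0)=0$ and $|g(x)-g(y)|\le N(x-y)$ for all $x,y$. In that case $g_\lambda$ is also $N$-Lipschitz.

**Proposition B.3.** *There is an absolute constant $C_0$ with the following property. Suppose that $\delta=C_0\kappa_d\sqrt d/\sigma\le1/2$, and that some $X$ with $\operatorname{Cov}X\succeq\sigma^2I$ is $S$-dominated. Let $N\in\mathcal N(S)$, and let $g$ be $N$-Lipschitz. Then there is a $\lambda\in[1-\delta,1]$ such that, for all $a\in\mathbb R^d$,*
$$\sum_{x\in a+\mathbb Z^d}f(x)\ge e^{-\delta S},\qquad\sum_{x\in a+\mathbb Z^d}f(x)e^{g(x)}\le e^{\delta S}\,\mathbb Ee^{g_\lambda(Y)}.$$

*Proof. Step 1: a chain of quotients.* Let $\pi_0$ be the identity. Given $\pi_r$ of rank $j_r\ge1$, define $G_r,t_r,K_r$ as in Lemma B.2. Lemmas B.1 and B.2 supply $T_r,b_r,D_r$ with
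$$b_r+\alpha D_r\subset K_r\quad\text{for }|\alpha|\le2/\eta_r,\qquad\text{where }\eta_r=\frac{C\kappa_dS\sqrt{j_r}}{\sigma t_r}.$$
Put $\pi_{r+1}=T_r\pi_r$, and stop at rank zero. The ranks at least halve, so $\sum_r\sqrt{j_r}\le4\sqrt d$. Since $t_r\ge S$, a large enough $C_0$ gives
$$\sum_r\eta_rt_r\le\frac{\delta S}{10},\qquad\sum_r\eta_r\le\frac\delta{10}.\tag{B.1}$$
In particular, $\lambda_r=\prod_{q<r}(1-\eta_q)$ lies in $[1-\delta,1]\subset[1/2,1]$.

*Step 2: integrating out one subspace.* Fix $r$ and drop the subscript. For $H\ge0$ on $\mathbb R^j$, let $R^+_\lambda H$ and $R^-_\lambda H$ be the supremum and infimum over $a$ of $\lambda^j\sum_{z\in\mathbb Z^j}H(a+\lambda z)$. The set $D$ has measure one in $\ker T$, and
$$\int_D\lambda^j\sum_{z\in\mathbb Z^j}H(a+\lambda(z+u))\,du=\lambda^{j'}\sum_{z'\in\mathbb Z^{j'}}T_*H(Ta+\lambda z').\tag{B.2}$$
Suppose that $0<\lambda\le2$ and that $F,H\ge0$ satisfy
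$$H((1-\eta)y+\eta k)\ge e^{-\gamma}F(y)\qquad\text{for all }y\in\mathbb R^j,\ k\in K.\tag{B.3}$$
Take $y=a+\lambda z$ and $k=b+(1-\eta)\lambda u/\eta$. Sum over $z$, integrate over $u\in D$, and use (B.2). Since $(1-\eta)^{-j}\le e^{2\eta t}$, we obtain
$$R^+_\lambda F\le e^{\gamma+2\eta t}\,R^+_{(1-\eta)\lambda}(T_*H).\tag{B.4}$$
Alternatively, take $k=b-\lambda u/\eta$ and $y=(a-\eta b+\lambda(z+u))/(1-\eta)$. Then $(1-\eta)y+\eta k=a+\lambda z$, and the same operations give
$$R^-_\lambda H\ge e^{-\gamma-2\eta t}\,R^-_{\lambda/(1-\eta)}(T_*F).\tag{B.5}$$

*Step 3: the lower bound.* Use the chain built from the zero seminorm, so that $G_r=(\pi_r)_*f$. By log-concavity, (B.3) holds with $F=H=G_r$ and $\gamma=\eta_rt_r$. Apply (B.5) successively with $\lambda=1/\lambda_r$. At rank zero the sum is $\int f=1$, so $R_1^-f\ge\exp(-3\sum_r\eta_rt_r)\ge e^{-\delta S}$.

*Step 4: the upper bound.* Use the chain built from $N$. At stage $r$, put
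$$F=\pi_*(fe^{g_{\lambda_r}}),\qquad H=\pi_*(fe^{g_{\lambda_{r+1}}}),\qquad M=\pi_*(fe^N).$$
Then $F\le M$. The Lipschitz property gives
$$g_{\lambda_{r+1}}((1-\eta)x+\eta x')\ge(1-\eta)g_{\lambda_r}(x)-\eta N(x').$$
By the Prékopa–Leindler inequality on the fibres of $\pi$,
$$H((1-\eta)y+\eta k)\ge F(y)^{1-\eta}G(k)^\eta.\tag{B.6}$$

Similarly, $N((x+x')/2)\ge N(x)/2-N(x')/2$ gives $M((y+k)/2)\ge\sqrt{M(y)G(k)}$. Integrate this over $k\in\mathbb R^j$. Since $\int M\le e^S$ and $\int G=\mathbb Ee^{-N(Y)}\ge e^{-S}$,
$$2^je^S\ge\sqrt{M(y)}\int\sqrt G\ge e^{-S}\sqrt{M(y)/\max G}.$$
Thus $F\le e^{4t}\max G$, and $G(k)\ge e^{-5t}F(y)$ for all $y$ and all $k\in K$. By (B.6), condition (B.3) holds with $\gamma=5\eta t$.

The function $T_*H$ is the function $F$ of the next stage. Apply (B.4) successively with $\lambda=\lambda_r$. The total loss is $\exp(7\sum_r\eta_rt_r)\le e^{\delta S}$. The last term is $\mathbb Ee^{g_\lambda(Y)}$, where $\lambda=\prod_r(1-\eta_r)$. $\square$

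We now remove the domination hypothesis. Let $p\in\mathcal P(d,\sigma)$ have finite support, with convex hull $P$. This polytope has nonempty interior. Restrict an extension of $p$ to $P$, and normalize it to a density $f$, which is bounded away from zero on $P$. Translate both distributions by the same vector so that $Y\sim f$ is centred. The discrete vector $X$ then lives on a coset $a+\mathbb Z^d$, with masses proportional to $f$.

**Proposition B.4.** *In this setting, suppose that $\delta\le1/2$, and put $s=\kappa_dd/\sigma$. Then $X$ is $\sqrt d$-dominated. Consequently, for every $N\in\mathcal N(\sqrt d)$ and every $N$-Lipschitz $g$, there is a $\lambda\in[1-\delta,1]$ with*
$$\mathbb Ee^{g(X)}\le e^{2C_0s}\,\mathbb Ee^{g_\lambda(Y)}.\tag{B.7}$$

*Proof.* Let $N\in\mathcal N(S)$ attain its maximum $m$ over $P$ at $x_0$. On the set $x_0+(P-x_0)/4$ we have $N\ge m/2$. This set has probability at least $\beta=4^{-d}\operatorname{vol}(P)\inf_Pf>0$ under $f$. Hence $m\le2S+2\log(1/\beta)$. Since $\beta$ does not depend on $N$, the vector $X$ is $S$-dominated for all large $S$.

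Suppose that $X$ is $S$-dominated, and let $N\in\mathcal N(S)$. Apply both parts of Proposition B.3 with $g=N$, for which $g_\lambda=N$. We get $\mathbb Ee^{N(X)}\le e^{2\delta S+S}\le e^{2S}$, so $\|N(X)\|_2\le4S$ by (A.1).

Put $S'=\max(S/2,\sqrt d)$. Then $\mathcal N(S')\subset\mathcal N(S)$ and $4S\le8S'$, so $X$ is $S'$-dominated. Finitely many repetitions reach $S=\sqrt d$. Proposition B.3 then gives (B.7), because $\delta\sqrt d=C_0s$. $\square$

## Appendix C. Proofs for Section 2

### C.1. Proof of Theorem 1

Conditioning $p$ on larger and larger boxes gives finitely supported eLC PMFs. They converge to $p$ in $W_\Sigma$ and $d_{TV}$, and their covariances converge to $\Sigma$. After adjusting constants, we may therefore assume finite support and use the setting of Proposition B.4. Let $\Gamma=\operatorname{Cov}Y$.

*Part 1.* If $\delta>1/2$, then $s\ge c\sqrt d$, and the Gaussian with the mean and covariance of $p$ will do. Assume that $\delta\le1/2$, and put $\widetilde X=\Gamma^{-1/2}X$ and $\widetilde Y=\Gamma^{-1/2}Y$.

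Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and let $\theta=\theta_0\min(1,\sqrt s)/\psi_d$. By (F2), we may apply (B.7) with $N(x)=\theta_0|\Gamma^{-1/2}x|$ and $g(x)=\theta\phi(\Gamma^{-1/2}x)$. The function $\phi_\lambda$ is 1-Lipschitz, and $|\phi_\lambda(y)-\phi(y)|\le2\delta|y|$. Jensen's inequality and (F4) give
$$\theta\,\mathbb E\phi(\widetilde X)\le2C_0s+\theta\,\mathbb E\phi(\widetilde Y)+2\theta\delta\sqrt d+\theta^2\psi_d^2.$$
By Kantorovich duality, there is a coupling with
$$w:=\mathbb E|\widetilde X-\widetilde Y|\le C\psi_d(s+\sqrt s).$$

It remains to pass to the metric defined by $\Lambda=\operatorname{Cov}\widetilde X$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Lambda$ with eigenvalue below $c_1^2$. Let $k$ be its rank, and put $m=\mathbb E\Pi\widetilde X$. By (F1),
$$2c_1\sqrt k\le\mathbb E|\Pi\widetilde Y-m|\le w+c_1\sqrt k,$$
so $\sqrt k\le w/c_1$. The log-concave vector $Y'=(I-\Pi)\widetilde Y+m$ has covariance $I-\Pi\preceq\Lambda/c_1^2$, and
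$$\mathbb E|\Lambda^{-1/2}(\widetilde X-Y')|\le w/c_1+\sqrt k\le2w/c_1.$$
Adding an arbitrarily small independent Gaussian gives $Y'$ a density. Mapping back to the original coordinates proves part 1.

*Part 2.* We may assume that $s$ is below a small absolute constant. For a unit vector $u$, apply (B.7) with $g(x)=N(x)=\theta_0|u\cdot x|/\sqrt{u^T\Gamma u}$. By (F2) in dimension one, $\mathbb Ee^{N(X)}\le C$. Hence $\Gamma\succeq c\Sigma\succeq c\sigma^2I$.

Let $U$ be uniform on $[-1/2,1/2)^d$, and put $\bar f(x)=\mathbb Ef(x+U)$. This function is continuous and log-concave, and its values on $a+\mathbb Z^d$ are the binned probabilities of $f$. We claim that
$$\int|f-\bar f|\le Cd/\sigma.\tag{C.1}$$

For a smooth positive isotropic log-concave density $e^{-V}$, convexity gives
$$y\cdot\nabla V(x)\le x\cdot\nabla V(x)+V(y)-V(x).$$
Take the supremum over $|y|\le c$ and use (F5) to get $c|\nabla V(x)|\le x\cdot\nabla V(x)+Cd$. Integrating against $e^{-V}$, and integrating by parts, gives $\int|\nabla e^{-V}|\le Cd$.

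Any Gaussian smoothing $f_1$ of $f$ has covariance at least $c\sigma^2I$, so rescaling gives $\int|\nabla f_1|\le Cd/\sigma$. Also $\int|f_1-\bar f_1|\le\int\mathbb E|U\cdot\nabla f_1|\le\int|\nabla f_1|$. Letting the smoothing vanish proves (C.1).

The function $h=\min(f,\bar f)$ is log-concave, upper semicontinuous and compactly supported, with $\int h\ge1-Cd/\sigma\ge1/2$. The density $h/\int h$ is at most $2f$. By (F3) in dimension one, its marginal in each direction is bounded by $C/\sigma$, so its covariance is at least $c\sigma^2I$.

After centring, a vector with this density is $\sqrt d$-dominated relative to its own law. Proposition B.3 therefore gives $\sum h\ge e^{-Cs}\int h$, where sums are over $a+\mathbb Z^d$. Applied to $f$ with $g=0$, it gives $Z:=\sum f\le e^{C_0s}$. Thus
$$\sum\min(f/Z,\bar f)\ge e^{-C_0s}\sum h\ge1-Cs,$$
which proves part 2. $\square$

### C.2. Proof of Theorem 2

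It suffices to construct, for each $\beta\in[\sqrt d,c'd]$ with $c'$ a small absolute constant, an example with $\Sigma\succeq c\beta^2I$ for which the two distances are at least $cd/\beta$ and $1/10$. The theorem follows on taking $\beta=C\max(\sigma,\sqrt d)$.

*Construction.* Let $A$ be a large absolute constant. The constants $C$ below do not depend on $A$. Let $j$ be the largest power of two with $\sqrt j\le d/(64A\beta)$, and choose $c'$ so small that $\sqrt j\ge23A$. Put
$$r=\lfloor d/(4j)\rfloor,\qquad R=\lceil A\beta\sqrt j\rceil,\qquad b=rj/\beta.$$
Then $j\le d/8$ and $d/8\le rj\le d/4$, whence
$$4R/\beta\le b\le23A\sqrt j\le j.\tag{C.2}$$

Index the coordinates of $t\in\mathbb Z^j$ by $\mathbb F_2^{\log_2j}$, and set
$$y_l(t)=\frac1{2R}\sum_u(-1)^{l\cdot u}t_u,\qquad\text{so that}\qquad\frac1j\sum_ly_l(t)^2=\frac{|t|^2}{4R^2}.$$
For each $l$, introduce $r$ pairs of integer variables $x^\pm$, constrained by $x^\pm\ge\pm y_l(t)+1/4$. Add nonnegative integer variables until the total dimension is $d$. On the resulting closed polyhedron, let
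$$p(t,x)\propto\exp\left\{-\Big(\|t\|_1+\sum_ix_i\Big)\Big/\beta\right\}.$$

The quantity $\lceil y+1/4\rceil+\lceil-y+1/4\rceil$ equals 1 if $\operatorname{dist}(y,\mathbb Z)\ge1/4$, and equals 2 otherwise. Summing over $x$ shows that $p$ is a well-defined eLC PMF, whose first block $T$ has law
$$\nu(t)\propto\nu_0(t)e^{b\varphi(t)},\qquad\nu_0(t)\propto e^{-\|t\|_1/\beta}.$$
Here $\varphi(t)$ is the fraction of indices $l$ with $\operatorname{dist}(y_l(t),\mathbb Z)\ge1/4$.

*The law of $T$.* Since $y_l(Re_0)=1/2$ for every $l$, Markov's inequality over $l$ gives
$$\varphi(t)\le4|t|^2/R^2,\qquad\varphi(Re_0+t)\ge1-4|t|^2/R^2.$$
The second moment of $|t|$ under $\nu_0$ is at most $2\beta^2j$, so $\nu_0(|t|\le R/4)\ge1/2$. Also $\nu_0(Re_0+t)\ge e^{-R/\beta}\nu_0(t)$. Hence $\sum\nu_0e^{b\varphi}\ge\frac12e^{3b/4-R/\beta}$, and by (C.2),
$$\mathbb P(|T|\le R/4)\le2e^{R/\beta-b/2}\le1/2.\tag{C.3}$$

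In the other direction, $\nu\le e^b\nu_0$. Under $\nu_0$, the mean of $e^{\|t\|_1/(2\beta)}$ is at most $2^j$. The mean of $e^{c|t|/\beta}$ is at most $e^{C\sqrt j}$ by (F2), because each coordinate is a difference of the integer parts of two independent exponential variables of mean $\beta$. By Jensen's inequality, (A.1) and (C.2),
$$\mathbb E\|T\|_1\le4\beta j,\qquad\mathbb E|T|^2\le CR^2.\tag{C.4}$$

The law $\nu$ is invariant under $t\mapsto-t$, under $(t_u)\mapsto(t_{u+v})$, and under $(t_u)\mapsto((-1)^{u\cdot v}t_u)$, since these maps permute the $y_l$ up to sign. So the coordinates of $T$ are identically distributed, centred and uncorrelated. Write $\operatorname{Cov}T=\rho^2I$. By (C.3) and (C.4), $\beta\le\rho\le CA\beta$.

*The covariance of $p$.* The second block has the form $e(T)+\zeta$. Here $e(T)$ lists the smallest permitted values, and $\zeta$ is independent of $T$, with independent geometric coordinates of variance at least $\beta^2/2$. By (C.4), $\mathbb E|e(T)|^2\le Cd\le C\beta^2$. For any vectors $v,v'$,
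$$\operatorname{Var}\{v\cdot T+v'\cdot(e(T)+\zeta)\}\ge\tfrac12\beta^2|v'|^2+(\beta|v|-C\beta|v'|)_+^2\ge c\beta^2(|v|^2+|v'|^2).$$
Thus $\Sigma\succeq c\beta^2I$.

*Wasserstein distance.* Suppose that a log-concave $Y\in\mathbb R^j$ can be coupled with $T$ so that $\mathbb E|Y-T|\le\beta\sqrt j$. Then $\mathbb E\|Y\|_1\le5\beta j$, so the set $J=\{u:\mathbb E|Y_u|\le10\beta\}$ has at least $j/2$ elements. By (F1), the subvector $Y_J$ satisfies $\mathbb E|Y_J|\le C\beta\sqrt j$. Hence $\mathbb E|T_J|\le C\beta\sqrt j$.

On the other hand, shift invariance and (C.3) give, with $0/0=0$,
$$\mathbb E|T_J|=\frac1j\sum_v\mathbb E|T_{J+v}|\ge\frac1j\sum_v\mathbb E\frac{|T_{J+v}|^2}{|T|}\ge\frac12\mathbb E|T|\ge\frac{A\beta\sqrt j}{16}.$$
This is a contradiction for large $A$. Marginals of log-concave laws are log-concave, and $|\Sigma^{-1/2}(t,x)|\ge|t|/\rho$. So $W_\Sigma(p,\mu)\ge\beta\sqrt j/\rho$ for every log-concave $\mu$. Once $A$ is fixed, this is at least $cd/\beta$.

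*Total variation.* Suppose that $d_{TV}(p,q)\le1/10$ for a binned log-concave $q$. Then the law of $T$ is within $1/10$ of that of a rounded log-concave vector $Y$. Since $\mathbb E|T_u|\le4\beta$, we have $\mathbb P(|Y_u|\le41\beta)\ge4/5$ for every $u$. By (F1), $\mathbb E|Y|^2\le C\beta^2j$. But (C.3) gives $\mathbb P(|Y|\ge R/4-\sqrt j)\ge2/5$, which is again a contradiction for large $A$. $\square$

## Appendix D. Proofs for Section 3

### D.1. A finite net for the continuous class

The next lemma uses the stochastic localization of Eldan (2013), discretized in time as in El Alaoui, Montanari and Sellke (2022). Mikulincer and Shenfeld (2024) study the associated map from Gaussian space. Bizeul and Klartag (2025) use low-degree approximation to bound the entropy of Lipschitz functions under log-concave measures.

**Lemma D.1.** *Let $0<\varepsilon<1$. The distributions on $\mathbb R^d$ with a log-concave density, covariance at most $I$ and mean of norm at most $\sqrt d$ can be covered by $\exp(d^{C/\varepsilon^5})$ balls of $W$-radius $\varepsilon\sqrt d$.*

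*Proof.* Let $Z$ be isotropic and log-concave, and let $B$ be an independent Brownian motion. Put $y_t=tZ+B_t$, $a(t,y)=\mathbb E(Z\mid y_t=y)$ and $a_t=a(t,y_t)$. We use three facts, which can be found in Klartag and Lehec (2025, Section 2).

- The process satisfies $dy_t=a_t\,dt+d\widetilde B_t$ for a Brownian motion $\widetilde B$.
- The matrix $\nabla_ya(t,y)$ is the conditional covariance of $Z$, and lies between $0$ and $I/t$.
- The martingale $a_t$ satisfies $\mathbb E|a_t-a_u|^2\le Cd|t-u|$. This is the integrated form of the bound $\mathbb E\operatorname{tr}\{\operatorname{Cov}(Z\mid y_t)^2\}\le Cd$ of Guan (2024).

Let $M\ge2$ be an integer, and put $h=1/M$, $m=M^2$, $x_0=0$ and $x_i=y_{ih}/(ih)$. Then
$$x_{i+1}=\Phi_i(x_i)+\frac{G_i}{(i+1)\sqrt h}+e_i,\qquad\Phi_i(x)=\frac{ix+a(ih,ihx)}{i+1},$$
where $\Phi_0=0$, the $G_i$ are independent standard Gaussian vectors, and
$$e_i=\frac1{(i+1)h}\int_{ih}^{(i+1)h}(a_u-a_{ih})\,du,\qquad\|e_i\|_2\le\frac{C\sqrt{dh}}{i+1}.$$

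Each $\Phi_i$ is 1-Lipschitz. Let $\Psi(G)$, with $G=(G_0,\dots,G_{m-1})$, be the result of $m$ steps of the recursion without the terms $e_i$. Since $\|x_m-Z\|_2=\sqrt{dh}$,
$$\|Z-\Psi(G)\|_2\le C\sqrt{dh}\,\log M.$$

The squared Lipschitz constant of $\Psi$ is at most $\sum_i1/\{(i+1)^2h\}\le2/h$. Its derivative has rank at most $d$, and hence squared Hilbert–Schmidt norm at most $2d/h$. Truncating the Hermite expansion of $\Psi$ at degree $m$ therefore has squared $L^2$ error at most $2d/(hm)=2dh$. With $M=\lceil C\varepsilon^{-9/4}\rceil$, we obtain a polynomial map $\Psi_m$ of degree at most $m$ such that $\|Z-\Psi_m(G)\|_2\le\varepsilon\sqrt d/2$.

Each distribution in the statement is the law of $v+\Gamma^{1/2}Z$ for some such $Z$, with $|v|\le\sqrt d$ and $\Gamma\preceq I$. The polynomial map $v+\Gamma^{1/2}\Psi_m$ lies in the $L^2$ ball of radius $3\sqrt d$ in a fixed space of dimension $D\le d(md+1)^m$. That ball has an $\varepsilon\sqrt d/2$-net of size at most $(13/\varepsilon)^D\le\exp(d^{C/\varepsilon^5})$. The laws of the elements of this net are the required centres. $\square$

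### D.2. Proof of Theorem 3, part 1

With probability at least $15/16$, the first observation $X_1$ is within $4\tau\sqrt d$ of the mean of $p$. Condition on such a value of $X_1$. Let $\mathcal Q$ consist of the members of $\mathcal P(d,\sigma,\tau)$ with mean within $4\tau\sqrt d$ of $X_1$. Put $\beta=\varepsilon\tau\sqrt d/5$.

Let $u=L_d\sqrt d/\sigma\le\varepsilon^2/C$. Since $\psi_d\le C\sqrt d$, we have $\psi_d(s+\sqrt s)\le C\sqrt{ud}$. Also $W\le\tau W_\Sigma$. By Theorem 1, each member of $\mathcal Q$ is therefore within $W$-distance $\beta/4$ of a log-concave law with covariance at most $C\tau^2I$ and mean within $5\tau\sqrt d$ of $X_1$.

After translation and rescaling, Lemma D.1 covers $\mathcal Q$ by at most $\exp(d^{C/\varepsilon^5})$ balls of radius $\beta/2$. Choosing a member of $\mathcal Q$ from each ball that meets it gives a $\beta$-net $q_1,\dots,q_J\in\mathcal Q$.

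We select from this net by the minimum distance method of Yatracos (1985). Write $q\phi=\int\phi\,dq$. For each pair $k,l$, choose a 1-Lipschitz $\phi_{kl}$ with $q_k\phi_{kl}-q_l\phi_{kl}=W(q_k,q_l)$. Its variance under $p$ is at most $\tau^2d$.

Split further observations into $C\log(2J)$ groups of size $C\varepsilon^{-2}$, and let $m_{kl}$ be the median of the group means of $\phi_{kl}$. By the Chebyshev and Hoeffding inequalities and a union bound, $|m_{kl}-p\phi_{kl}|\le\beta$ for all pairs, with probability at least $15/16$.

Let $\widehat p$ minimize $\Delta(q)=\max_{k,l}|q\phi_{kl}-m_{kl}|$ over the net. Choose $q^*$ in the net with $W(q^*,p)\le\beta$. On the event above, $\Delta(\widehat p)\le\Delta(q^*)\le2\beta$. Hence $W(\widehat p,q^*)\le4\beta$, and $W(\widehat p,p)\le5\beta=\varepsilon\tau\sqrt d$. The number of observations used is at most $d^{C/\varepsilon^5}$. $\square$

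### D.3. Proof of Theorem 3, part 2

We build a wide lattice polytope with exponentially many vertices and no other lattice points. The construction extends the cyclic pattern behind the empty simplices of Sebő (1999); see also Doolittle et al. (2021).

*The polytope.* Put $l=\lceil d/2\rceil$ and $m=d-l$. Let $a_i=k:=\lceil4\sigma\sqrt l\rceil$ for $i\le l$, and $a_i=\lceil6\sigma\rceil$ for $i>l$. For large $d$, the assumption $\sigma\le\sqrt d/6$ gives $k+1<l-1$. With indices modulo $d$, define
$$(Mx)_i=a_ix_i+x_{i+1},\qquad P=\operatorname{conv}(0,e_1,\dots,e_l)\times[0,1]^m.$$
The matrix $M$ is invertible by diagonal dominance.

Suppose that $x\in P$ and $Mx\in\mathbb Z^d$. If some $x_i$ is an integer, so is $x_{i+1}$. Going around the cycle, all coordinates are then integers, and $x$ is a vertex. Otherwise all $x_i$ are positive, so $(Mx)_i\ge1$ for every $i$. Summing over $i<l$ gives
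$$l-1\le(k+1)\sum_{i\le l}x_i\le k+1,$$
a contradiction. So the lattice points of $MP$ are exactly its vertices.

Every PMF on these vertices is eLC. Indeed, the least concave majorant of its logarithm, on the convex hull of its support, takes the prescribed values at extreme points.

*The family.* Let $r=\lfloor m/10\rfloor$, and draw a uniform $r\times m$ generator matrix over $\mathbb F_2$. With probability at least $1-m^22^{-r}-2^re^{-m/8}>0$, its columns are distinct and nonzero, and every nonzero message is encoded with weight at least $m/4$. Fix such a code. Its uniform distribution has pairwise independent fair coordinates, and so has covariance $I/4$.

Split the code into $J=2^{r-1}$ pairs. For $\omega\in\{-1,1\}^J$, let $\nu_\omega$ give masses $(1\pm\omega_i/2)/(2J)$ to the two words of pair $i$. Its density relative to the uniform law is between $1/2$ and $3/2$, so its covariance lies between $I/8$ and $3I/8$.

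Let $\xi'$ equal $0$ with probability $1/2$, and each of $e_1,\dots,e_l$ with probability $1/(2l)$. Its covariance lies between $I/(4l)$ and $I/(2l)$. Let $\xi''\sim\nu_\omega$ be independent of $\xi'$, and let $p_\omega$ be the law of $M(\xi',\xi'')$.

Write $\Omega=\operatorname{Cov}\{(\xi',\xi'')\}$. The singular values of $\operatorname{diag}(a_i)\Omega^{1/2}$ lie in $[2\sigma,5\sigma]$. The matrix $M\Omega^{1/2}$ differs from it by a matrix of norm at most $1\le\sigma$. Hence $p_\omega\in\mathcal P(d,\sigma,6\sigma)$.

*The lower bound.* Support points arising from different codewords differ by at least $5\sigma$ in at least $m/4$ coordinates, so they are at distance at least $\sigma\sqrt d$. With $H$ denoting Hamming distance,
$$W(p_\omega,p_{\omega'})\ge\sigma\sqrt d\;d_{TV}(\nu_\omega,\nu_{\omega'})=\sigma\sqrt d\,\frac{H(\omega,\omega')}{2J}.$$
Given an estimator $\widehat p$, let $p_{\widehat\omega}$ be a nearest member of the family. If $W(\widehat p,p_\omega)\le6\sigma\sqrt d/100$, the triangle inequality gives $H(\widehat\omega,\omega)\le J/4$.

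Draw $\omega$ uniformly, and suppose that $n\le J/4$. At least $3J/4$ pairs are not observed. The likelihood does not involve their signs, which remain independent and uniform given the data. By Hoeffding's inequality, $\mathbb P\{H(\widehat\omega,\omega)\le J/4\}\le e^{-cJ}<3/4$. Hence $n^*>J/4\ge e^{d/30}$ for large $d$. $\square$

### D.4. Proof of Proposition 1

The coordinates of $p$ are independent with variance $k(k+1)/3\in[\sigma^2,36\sigma^2]$, so $p\in\mathcal P(d,\sigma,6\sigma)$. Fix observations $x_1,\dots,x_n$ with convex hull $K$. Let $X\sim p$, and let $\zeta\in\{-1,0,1\}^d$ be its vector of signs. Then
$$\sqrt d\,\operatorname{dist}(X,K)\ge\|X\|_1-\max_i\zeta\cdot x_i.$$
We have $\mathbb E\|X\|_1\ge kd/2$. Each $\zeta\cdot x_i$ is sub-Gaussian with variance proxy $k^2d$, so the expected maximum is at most $k\sqrt{2d\log n}\le kd/4$. Therefore
$$W(\widehat p,p)\ge\mathbb E\operatorname{dist}(X,K)\ge k\sqrt d/4\ge\sigma\sqrt d/2.\qquad\square$$

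## References

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* **1**, 75–86.

Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *J. R. Stat. Soc. Ser. B* **75**, 769–790.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

Brazitikos, S. and Pafis, M. (2026). Discrete log-concavity and threshold phenomena for atomic measures. arXiv:2601.15444.

Cule, M., Samworth, R. and Stewart, M. (2010). Maximum likelihood estimation of a multidimensional log-concave density. *J. R. Stat. Soc. Ser. B* **72**, 545–607.

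Doolittle, J., Katthän, L., Nill, B. and Santos, F. (2021). Empty simplices of large width. arXiv:2103.14925.

El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *Proc. 63rd IEEE FOCS*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

Fradelizi, M., Gavalakis, L. and Rapaport, M. (2024). On the monotonicity of discrete entropy for log-concave random vectors on $\mathbb Z^d$. arXiv:2401.15462.

Freyer, A. and Lucas, E. (2022). Interpolating between volume and lattice point enumerator with successive minima. *Monatsh. Math.* **198**, 717–740.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Jankowski, H. and Tian, Y. H. (2018). Estimating a discrete log-concave distribution in higher dimensions. *Statist. Sinica* **28**, 2697–2712.

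Kannan, R. and Vempala, S. (1997). Sampling lattice points. *Proc. 29th ACM STOC*.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper No. 4.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**. arXiv:2412.15044.

Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Letwin, B., Reis, V. and Rothvoss, T. (2026). Strongly log-concave measures and lattices. arXiv:2610.29238.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

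Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. *Probab. Theory Related Fields* **190**, 379–444.

Murota, K. and Shioura, A. (2001). Relationship of M-/L-convex functions with discrete convex functions by Miller and Favati–Tardella. *Discrete Appl. Math.* **115**, 151–176.

Pafis, M. (2026). Discrete log-concavity: Integrability, half-space depth, and random polytopes. arXiv:2612.09896.

Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.* **16**, 1021–1049.

Reis, V. and Rothvoss, T. (2023). The subspace flatness conjecture and faster integer programming. *Proc. 64th IEEE FOCS*. Numbering follows arXiv:2303.14605.

Sebő, A. (1999). An introduction to empty lattice simplices. *Integer Programming and Combinatorial Optimization*, Lecture Notes in Comput. Sci. **1610**, 400–414.

Wang, J. and Xue, F. (2026). The flatness and subspace flatness conjectures. arXiv:2612.28987.

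Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.
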